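# The size of optimal convex surrogate upper bound sets for binary knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Optimal Convex Surrogate Upper Bound set (OCSUB) of a multi-objective knapsack problem merges the convexified surrogate relaxations over all multipliers. Finitely many multipliers suffice. This paper determines how many are needed in the worst case, as a function of the largest objective value $R$ reached in any surrogate relaxation. The number of items is unrestricted.

With two objectives and two constraints, the maximum number of extreme points and the maximum number of multipliers needed are both $\Theta(R^{4/3})$, although a nondominated set has at most $R+1$ points. If only the integer points under the bound set must be preserved, the maximum number of multipliers needed is $\Theta(R^{2/3})$. A deterministic exact procedure that learns the weights only from the convex surrogate bound sets it computes needs $\Omega(R^2)$ of them, on some instances whose OCSUB is a single point. Up to translation, the regions under these OCSUBs are exactly the finite intersections of downward closed integer polygons.

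For a fixed number $p\ge2$ of objectives and an unrestricted number of constraints, the maximum number of facets is $\Theta(R^{p^2(p-1)/(p+1)})$. This is the $p$-th power of the classical bound for a single integer polytope.

**Keywords:** multiple objective programming, bi-dimensional binary knapsack problem, surrogate relaxation, bound sets, integer polytopes, geometry of numbers.

## 1. Introduction

### 1.1. Problem formulation and characteristics

Consider $n$ items, $p$ objectives and $m$ dimensions. All profits $c_j^k$, weights $w_{ij}$ and capacities $\omega_i$ are positive integers. The multi-objective multi-dimensional binary knapsack problem is

$$
\begin{aligned}
\max\ & z_k(x)=\sum_{j=1}^n c_j^kx_j && k=1,\dots,p\\
\text{s.t. } & w_i(x)=\sum_{j=1}^n w_{ij}x_j\le\omega_i && i=1,\dots,m\\
& x\in\{0,1\}^n. && (pOmDKP)
\end{aligned}
$$

Our main subject is $(2O2DKP)$, the case $p=m=2$. Implicit enumeration methods for such problems discard a subproblem by comparing known feasible points with an upper bound set (Ehrgott and Gandibleux, 2007). The size of this set affects the cost of computing it and of every comparison.

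### 1.2. Bound sets and surrogate relaxation

We write $\mathbb R^p_{\geqq}$ for the nonnegative orthant, $S_N$ for the nondominated points of a set $S$, and $\mathbf 1$ for the vector of ones. For a finite nonempty set $Y\subset\mathbb R^p$, let

$$D(Y)=\operatorname{conv}Y-\mathbb R^p_{\geqq}.$$

A *multiplier* is a vector $u\in\mathbb R^m_{\geqq}$ whose components sum to 1. The surrogate relaxation (Glover, 1975) has the feasible set

$$X(u)=\Big\{x\in\{0,1\}^n:\ \sum_{i=1}^m u_i\,(\omega_i-w_i(x))\ge0\Big\}.$$

We set

$$D_u=D\big(z(X(u))\big),\qquad K=\bigcap_u D_u .$$

The set $(D_u)_N$ is the *convex surrogate upper bound set* $CSUB(u)$, and $K_N$ is the OCSUB.

For $m=2$, the multiplier $(u,1-u)$ is identified with $u\in[0,1]$. The *stability interval* of a solution $x$ is $\{u:x\in X(u)\}$. If nonempty, it has the form $[0,v]$ or $[v,1]$.

Cerqueus et al. (2015) introduced the OCSUB for $(2O2DKP)$. They observed that finitely many multipliers define it, and gave two exact algorithms, *TotalEnumerative* and *0M-M1 interval*, which compute a sequence of CSUBs. They also defined the analogous set without convexification, the OSUB, and set it aside as too expensive. Their experiments count the CSUBs computed, but no bound on the size of the OCSUB is given.

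The corresponding construction in decision space is the aggregation closure of Bodur et al. (2018). For packing problems, Pashkovich et al. (2019) and Del Pia et al. (2021) proved that this closure is a polyhedron. These are also finiteness results.

### 1.3. Integer polytopes and their intersections

The size of a single CSUB is governed by classical results. A convex polygon with vertices in $\{0,\dots,R\}^2$ has $O(R^{2/3})$ vertices, and this order is attained (Jarník, 1926). In dimension $p$ the bound is $O(R^{p(p-1)/(p+1)})$ (Andrews, 1963). It also holds for facets, and the integer hull of a ball attains it (Bárány and Larman, 1998).

These results do not apply to the OCSUB, whose extreme points need not be integer. Counting the possible slopes of its edges gives only $O(R^2)$. Haase et al. (2008) studied intersections of two integer polygons that contain no integer point. Averkov et al. (2017) determined the order of the number of convex sets needed to preserve the integer points of an intersection. To our knowledge, the maximum number of facets of an intersection of integer polytopes in a box has not been determined.

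The purpose of this paper is to find this order and to show that two objectives and two constraints already attain it in the plane. Section 2 states the results on the size of the OCSUB, and Section 3 proves the upper bound. Section 4 characterizes the bi-objective OCSUBs, and Section 5 proves the lower bound. Section 6 deals with integer points, and Section 7 with the number of CSUBs that an algorithm must compute.

## 2. Size of the optimal convex surrogate upper bound set

### 2.1. Definitions

Throughout, $p\ge2$ is fixed and $R\ge1$ is an integer. The letter $C$ and the symbols $O,\Omega,\Theta$ involve constants that depend only on $p$. The Euclidean norm is written $|\cdot|$.

**Definition 1.** The *range* of an instance is the largest value of $z_k(x)$ over all $k$, all multipliers $u$ and all $x\in X(u)$. A *grid polyhedron of order $R$* is a set $D(Y)$ with $\emptyset\ne Y\subset\{0,\dots,R\}^p$.

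A solution in $X(u)$ satisfies at least one original constraint. The range is therefore the largest optimal value of the $pm$ problems that keep one objective and one constraint. If the range is at most $R$, then every $D_u$ is a grid polyhedron of order $R$.

**Definition 2.** For a given instance:

- $f$ is the number of facets of $K$;
- $\mu$ is the smallest size of a set $U$ of multipliers with $\bigcap_{u\in U}D_u=K$;
- $\mu_{\mathbb Z}$ is the smallest size of a set $U$ with $\mathbb Z^p\cap\bigcap_{u\in U}D_u=\mathbb Z^p\cap K$.

There are finitely many distinct sets $D_u$, and $K$ is full-dimensional. Each facet inequality of $K$ is thus a facet inequality of some $D_u$, so

$$\mu_{\mathbb Z}\le\mu\le f. \tag{1}$$

For $p=2$, the OCSUB has $f-1$ extreme points. The quantity $\mu_{\mathbb Z}$ is the relevant one when the bound set is only used to exclude integer outcomes.

**Example 1.** Consider the following instance, with $\omega_1=\omega_2=35$.

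| item | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $c^1$ | 8 | 1 | 2 | 3 | 4 | 4 | 4 |
| $c^2$ | 8 | 4 | 4 | 4 | 3 | 2 | 1 |
| $w_1$ | 21 | 14 | 12 | 13 | 16 | 15 | 14 |
| $w_2$ | 21 | 14 | 15 | 16 | 13 | 12 | 14 |

On $[0,\frac13)$, $(\frac13,\frac23)$ and $(\frac23,1]$, the CSUBs are the segments

$$[(9,12),(12,11)],\qquad[(10,12),(12,10)],\qquad[(11,12),(12,9)].$$

The CSUBs at $\frac13$ and $\frac23$ are dominated. The extreme points of the OCSUB are $(9,12)$, $(10.5,11.5)$, $(11.5,10.5)$ and $(12,9)$. The middle segment contributes an edge but removes no further integer point. Hence $f=5$, $\mu=3$ and $\mu_{\mathbb Z}=2$.

### 2.2. Worst-case orders

**Proposition 1.** *Over all bi-objective instances of range at most $R$:*

*(i) the maximum of $f$ and the maximum of $\mu$ are $\Theta(R^{4/3})$;*

*(ii) the maximum of $\mu_{\mathbb Z}$ is $\Theta(R^{2/3})$.*

*The upper bounds hold for any number of items and dimensions. The lower bounds are attained by instances of $(2O2DKP)$ in which every item fits alone in the knapsack.*

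For $p=2$, the nondominated set and the OSUB consist of pairwise nondominated points of $\{0,\dots,R\}^2$, so each has at most $R+1$ points. The OCSUB can thus have far more extreme points than either of them has points.

**Proposition 2.** *Over all instances with $p$ objectives, range at most $R$, and any number of items and dimensions, the maximum of $f$ and the maximum of $\mu$ are $\Theta(R^{p^2(p-1)/(p+1)})$.*

The proofs are completed in Sections 5.2 and 6.

## 3. Upper bound on the number of facets

### 3.1. Polytopes without small simplices

We need a form of Andrews' theorem in which integrality is replaced by a lower bound on the volumes of simplices. It follows from the vertex-removal theorem of Reisner et al. (2001). We give a short proof along their lines, using a projection onto a sphere as in Dudley (1974).

**Lemma 1.** *Let $P\subset[0,2]^p$ be a $p$-dimensional polytope with $N$ vertices. If every $p$-dimensional simplex spanned by vertices of $P$ has volume at least $\eta>0$, then $N\le C\eta^{-(p-1)/(p+1)}$.*

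*Proof.* Let $v_1,\dots,v_N$ be the vertices, and let $P_i$ be the convex hull of those other than $v_i$. Let $h_i>0$ be the distance from $v_i$ to $P_i$, and let $A_i$ be the $(p-1)$-dimensional area of $\partial P\setminus P_i$. We establish three estimates.

(a) A point of $\partial P$ is a convex combination of at most $p$ vertices. It therefore lies outside $P_i$ for at most $p$ indices, and

$$\sum_iA_i\le p\cdot\operatorname{area}(\partial P)\le C.$$

(b) Let $\nu_i$ be the unit vector pointing towards $v_i$ from its nearest point in $P_i$. Then $\nu_i\cdot(v_i-v_j)\ge h_i$ for $j\ne i$. The ray from $v_i$ in direction $\nu_i$ meets the sphere of centre $0$ and radius $2\sqrt p+1$ at a point $v_i'=v_i+t_i\nu_i$ with $t_i\ge1$. For $i\neq j$,

$$|v_i'-v_j'|^2\ge4\,(v_i-v_j)\cdot(t_i\nu_i-t_j\nu_j)\ge4(h_i+h_j)>\big(\sqrt{h_i}+\sqrt{h_j}\big)^2 .$$

The balls of centre $v_i'$ and radius $\sqrt{h_i}$ are thus disjoint. Since $h_i\le2\sqrt p$, each covers an area $\Omega(h_i^{(p-1)/2})$ of the sphere. Hence

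$$\sum_ih_i^{(p-1)/2}\le C.$$

(c) If $P_i$ has dimension $p$, let $H$ be the hyperplane of a facet inequality of $P_i$ that $v_i$ violates. Otherwise let $H$ be the affine hull of $P_i$. In both cases $H$ contains a $(p-1)$-dimensional simplex $S$ spanned by vertices of $P_i$, and $0<\operatorname{dist}(v_i,H)\le h_i$.

The line orthogonal to $H$ through a relative interior point of $S$ enters $\operatorname{conv}(S\cup\{v_i\})$. It therefore meets $\partial P$ strictly on the side of $v_i$, hence outside $P_i$. So the orthogonal projection of $\partial P\setminus P_i$ onto $H$ covers the relative interior of $S$, and $\operatorname{area}(S)\le A_i$. It follows that

$$\eta\le\operatorname{vol}\operatorname{conv}(S\cup\{v_i\})\le h_iA_i .$$

By (c), Hölder's inequality, (a) and (b),

$$N\eta^{\frac{p-1}{p+1}}\le\sum_i\big(h_i^{\frac{p-1}2}\big)^{\frac2{p+1}}A_i^{\frac{p-1}{p+1}}\le C.\qquad\square$$

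### 3.2. Application to facet inequalities

The vertices of $K$ can have large denominators. Its facet inequalities, however, are inherited from the grid polyhedra and have bounded integer coefficients. We apply Lemma 1 to them.

**Proposition 3.** *A finite intersection $K$ of grid polyhedra of order $R$ has $O(R^{p^2(p-1)/(p+1)})$ facets.*

*Proof.* The direction space of a facet of $D(Y)$ has a basis of $p-1$ vectors, each a unit vector or a difference of two points of $Y$. Taking cofactors, we can write the facet inequality as $a\cdot y\le\beta$ with

$$a\in\mathbb Z^p_{\geqq}\setminus\{0\},\qquad|a|_1\le p!\,R^{p-1},\qquad\beta\in\mathbb Z,\qquad0\le\beta\le R\,|a|_1 .$$

Every facet inequality of $K$ is of this form.

To each inequality $a\cdot y\le\beta$ valid for $K$, with $a\in\mathbb R^p_{\geqq}\setminus\{0\}$, associate the point

$$\pi(a,\beta)=\frac1{|a|_1}\Big(a_1,\dots,a_{p-1},\frac\beta R\Big).$$

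These points form a convex set $E$. A facet inequality of a full-dimensional polyhedron is not a convex combination of other normalized valid inequalities. The facets of $K$ therefore give distinct extreme points of $E$, all in $[0,1]^p$.

Add the images of the $p$ valid inequalities $y_k\le2R$, which span the hyperplane where the last coordinate equals 2. The convex hull $P$ of all these points is $p$-dimensional and lies in $[0,2]^p\cap E$. Each facet of $K$ gives a vertex of $P$.

Take $p+1$ affinely independent vertices $\pi(a^i,\beta^i)$ of $P$. Let $B$ be the nonsingular integer matrix with rows $(a_1^i,\dots,a^i_{p-1},\beta^i,|a^i|_1)$. The simplex they span has volume

$$\frac{|\det B|}{p!\,R\prod_i|a^i|_1}\ \ge\ \frac1{p!\,R\,(p!\,R^{p-1})^{p+1}}=\Omega(R^{-p^2}).$$

Lemma 1 gives the result. $\square$

**Remark 1.** The proof does not use the knapsack structure. It covers any bound set obtained by merging convex bound sets with extreme points in $\{0,\dots,R\}^p$.

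## 4. Bound sets generated by two constraints

### 4.1. Instances with prescribed stability intervals

The next lemma turns a list of points into an instance in which each point is available for a prescribed set of multipliers.

**Lemma 2.** *Let $y^1,\dots,y^n\in\{0,\dots,R\}^p$ and $s^1,\dots,s^n\in\mathbb Z^m$. Suppose that $J(u)=\{j:u\cdot s^j\ge0\}$ is nonempty for every multiplier $u$. There is an instance of $(pOmDKP)$ with items $0,\dots,n$ and range at most $3R+3$, in which every item fits alone, such that*

$$D_u=(2R+3)\mathbf 1+D(\{y^j:j\in J(u)\})\quad\text{for all }u.$$

*Every solution in $X(u)$ whose image is an extreme point of $D_u$ consists of item $0$ and one item of $J(u)$.*

*Proof.* Take any integer $M>3\max_{i,j}|s^j_i|$, and set

$$\omega_i=5M,\qquad w_{i0}=3M,\qquad w_{ij}=2M-s^j_i\quad(j\ge1).$$

Item $0$ has the profit vector $(2R+2)\mathbf 1$, and item $j\ge1$ has the profit vector $y^j+\mathbf 1$.

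Every weight lies in $(5M/3,3M]$. So each item fits alone, and any three items violate all constraints. The pair $\{0,j\}$ belongs to $X(u)$ exactly when $u\cdot s^j\ge0$, and its image is $(2R+3)\mathbf 1+y^j$.

Every other solution with at most two items has objective values at most $2R+2$. It is strictly dominated by each pair $\{0,j\}$, and one such pair belongs to $X(u)$. $\square$

We say that $y^j$ is *available* at $u$ when $j\in J(u)$. From now on, the translation by $(2R+3)\mathbf 1$ is left implicit.

For $m=2$ and $v=k/l$ with integers $k$ and $l>0$, the vector $s=(k-l,k)$ makes a point available exactly for $u\le v$. The vector $-s$ makes it available exactly for $u\ge v$. Example 1 was built in this way, with $R=3$ and $M=7$.

### 4.2. Characterization

Stability intervals must contain $0$ or $1$, which looks like a strong restriction on the OCSUB. In the plane it is no restriction at all.

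**Proposition 4.** *Let $D^1,\dots,D^N$ be grid polyhedra of order $R$, with $N\ge2$. There is an instance of range at most $3R+3$, in which every item fits alone, such that, up to the above translation:*

*(a) $K=D^1\cap\dots\cap D^N$;*

*(b) every $D_u$ contains at least one of the $D^i$.*

*If $p=2$, the instance can be chosen with $m=2$. For any $p$, it can be chosen with $m=N$.*

*Proof.* Let $p=2$ and $K'=D^1\cap\dots\cap D^N$. The recession cone of $K'$ is $-\mathbb R^2_{\geqq}$. Its edge inequalities can therefore be numbered as

$$(E_k)\qquad\theta_ky_1+(1-\theta_k)y_2\le h(\theta_k),\qquad0=\theta_0<\dots<\theta_T=1,$$

where $h(\theta)=\max\{\theta y_1+(1-\theta)y_2:y\in K'\}$. Each $(E_k)$ is valid for some member of the family. Write this member as $D(Y_k)$ with $Y_k\subset\{0,\dots,R\}^2$.

Fix $k$ and $y\in Y_k$. Since $h$ is convex, the function $\theta\mapsto\theta y_1+(1-\theta)y_2-h(\theta)$ is concave. It is nonpositive at $\theta_k$, so it cannot take positive values on both sides of $\theta_k$. We create one item for the pair $(k,y)$, according to the following two cases.

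- If $y$ satisfies $(E_l)$ for all $l\le k$, make it available for $u\le(k+\frac12)/T$.
- Otherwise $y$ satisfies $(E_l)$ for all $l\ge k$. Make it available for $u\ge(k-\frac12)/T$.

Every $u\in[0,1]$ is within $1/(2T)$ of some $k/T$, and all points of $Y_k$ are then available. Thus Lemma 2 applies and $D_u\supset D(Y_k)\supset K'$. This proves (b) and $K\supset K'$.

At $u=l/T$, the available items of the first kind have $l\le k$, and those of the second kind have $l\ge k$. All available points therefore satisfy $(E_l)$, and so does $D_{l/T}$. Hence $K\subset K'$.

For general $p$, write $D^i=D(Y_i)$ and take $m=N$. Give each point of $Y_i$ the vector $s=Ne_i-\mathbf 1$, where $e_i$ is the $i$-th unit vector. The points of $Y_i$ are then available when $u_i\ge1/N$. Every multiplier has such a component, and $D_{e_i}=D^i$. Both claims follow. $\square$

Conversely, the region $K$ of any instance is a finite intersection of grid polyhedra. Hence, up to integer translation, **the regions $K$ of $(2O2DKP)$ are exactly the finite intersections of planar grid polyhedra**. In particular, every OCSUB of a bi-objective instance with any number of constraints is a translate of one obtained with two constraints.

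## 5. Lower bound on the number of multipliers

### 5.1. Large irredundant families

**Definition 3.** A family $D^1,\dots,D^N$ is *irredundant* if for each $i$ there is a *private point* $q^i$, which lies in every $D^j$ with $j\ne i$ but not in $D^i$.

We look for many hyperplanes that are almost tangent to a paraboloid. Each must contain enough integer points in the box to surround its point of contact.

Three standard facts are used (see Cassels, 1959).

- A compact convex subset of $\mathbb R^k$ that is symmetric about $0$ and has volume at least $2^k$ contains a nonzero integer point (Minkowski's first theorem).
- A lattice of rank $d$ and determinant $\Delta$ contains $d$ linearly independent vectors whose lengths have product at most $C_d\Delta$, where $C_d$ depends only on $d$ (Minkowski's second theorem).
- If $a\in\mathbb Z^p\setminus\{0\}$ has entries with greatest common divisor $g$, then the lattice $\{v\in\mathbb Z^p:a\cdot v=0\}$ has rank $p-1$ and determinant $|a|/g$.

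The scheme of applying Minkowski's theorem at every point, then discarding a set of small measure, comes from the study of rational points near manifolds (see Beresnevich, 2012). Here we must also control the shape of the lattice inside each hyperplane.

**Proposition 5.** *For all sufficiently large $R$, there is an irredundant family of $\Omega(R^{p^2(p-1)/(p+1)})$ grid polyhedra of order $R$.*

*Proof.* Let $L$ be a large integer, and set

$$d=p-1,\qquad Q=L^d,\qquad\delta=L^{-p^2/(p+1)}.$$

Then $L(\delta Q)^{p+1}=1$, $\delta Q<1$ and $L\delta^2Q<1$.

*Step 1: almost tangent hyperplanes.* For $(\sigma,\tau)\in[1,2]^d\times[0,1]$, consider the following system in $(a,b,\beta)\in\mathbb R^d\times\mathbb R\times\mathbb R$:

$$|b|\le Q,\qquad|a-b\sigma|_\infty\le\delta Q,\qquad\big|\beta-2L\,\sigma\cdot a+b\,(L|\sigma|^2-\tau)\big|\le L\delta^2Q. \tag{2}$$

Its linear forms have determinant $\pm1$, so it defines a body of volume $2^{p+1}L(\delta Q)^{p+1}=2^{p+1}$. Hence it has a nonzero integer solution. The value $b=0$ would force $a=0$ and then $\beta=0$, so we may take $b\ge1$. Since $\delta Q<1$, we then have $a\in\{b,\dots,2b\}^d$.

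Consider the integer pairs $(a,b)$ with $1\le b\le Q$ and $a\in\{b,\dots,2b\}^d$. We say that such a pair *serves* $(\sigma,\tau)$ if (2) holds for some integer $\beta$. Every $(\sigma,\tau)$ is served.

For a fixed pair, a served $\sigma$ lies in a cube of side $2\delta Q/b$. For fixed $\sigma$, the last inequality requires $b\tau$ plus a constant to be within $L\delta^2Q$ of an integer. This holds on a subset of $[0,1]$ of measure at most $2L\delta^2Q$. The pair therefore serves a set of measure at most

$$\Big(\frac{2\delta Q}b\Big)^d\,2L\delta^2Q=\frac{2^p}{Q\,b^d}. \tag{3}$$

*Step 2: discarding bad normals.* Let $\kappa=2^{-2p-1}$. For each $b$ there are at most $2^db^d$ vectors $a$. By (3), the pairs with $b\le\kappa Q$ together serve a set of measure at most $2^{p+d}\kappa=1/4$.

Let $\rho\in(0,1]$ be a constant to be chosen. We count the pairs orthogonal to some nonzero $v\in\mathbb Z^p$ with $|v|_\infty\le\rho L$. We may take $v$ primitive. Let $t=|v|_\infty=|v_k|$, and note that $t\le Q$.

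An integer vector $x$ orthogonal to $v$ is determined by its $d$ coordinates other than $x_k$. These satisfy $\sum_{l\ne k}v_lx_l\equiv0\pmod t$. As $v$ is primitive, this congruence has exactly $t^{d-1}$ solutions modulo $t$. The set $\{0,\dots,2Q\}^d$ is covered by at most $(4Q/t)^d$ cubes of $t^d$ integer points each. Hence at most $(4Q)^d/t$ pairs are orthogonal to $v$.

There are $O(t^d)$ vectors $v$ with $|v|_\infty=t$. Summing over $t\le\rho L$ gives at most $CQ^d(\rho L)^d=C\rho^dQ^p$ pairs. By (3), those with $b>\kappa Q$ serve a set of measure at most $C(\rho/\kappa)^d$. Fix $\rho$, depending only on $p$, so that this is at most $1/4$.

Call a pair *good* if $b>\kappa Q$ and it is orthogonal to no nonzero $v\in\mathbb Z^p$ with $|v|_\infty\le\rho L$. Good pairs serve a set of measure at least $1/2$. By Fubini's theorem, we can fix $\tau$ so that the set $\Sigma$ of those $\sigma$ for which a good pair serves $(\sigma,\tau)$ has measure at least $1/2$.

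Choose a maximal subset $\sigma^1,\dots,\sigma^N$ of $\Sigma$ with pairwise distances at least $4p\delta/\kappa$. The balls of this radius around the $\sigma^i$ cover $\Sigma$, so

$$N=\Omega(\delta^{-d})=\Omega\big(L^{p^2(p-1)/(p+1)}\big). \tag{4}$$

*Step 3: each hyperplane is lowest somewhere.* Let $(a^i,b^i,\beta^i)$ be an integer solution of (2) at $(\sigma^i,\tau)$, with $(a^i,b^i)$ good. Write the points of $\mathbb R^p$ as $(\xi,\zeta)\in\mathbb R^d\times\mathbb R$. The hyperplane

$$H_i=\{(\xi,\zeta):a^i\cdot\xi+b^i\zeta=\beta^i\}$$

is the graph of $\ell_i(\xi)=\beta^i/b^i-\hat\sigma^i\cdot\xi$, where $\hat\sigma^i=a^i/b^i$. Set $\xi^i=2L\sigma^i$. Dividing (2) by $b^i>\kappa Q$ gives

$$|\hat\sigma^i-\sigma^i|_\infty\le\frac\delta\kappa,\qquad\ell_i(\xi^i)=\tau-L|\sigma^i|^2+\gamma_i\quad\text{with }|\gamma_i|\le\frac{L\delta^2}\kappa. \tag{5}$$

Let $j\ne i$ and $r=|\sigma^i-\sigma^j|\ge4p\delta/\kappa$. Using $\ell_j(\xi^i)=\ell_j(\xi^j)-\hat\sigma^j\cdot(\xi^i-\xi^j)$, we obtain

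$$
\begin{aligned}
\ell_j(\xi^i)-\ell_i(\xi^i)&=Lr^2-2L(\hat\sigma^j-\sigma^j)\cdot(\sigma^i-\sigma^j)+\gamma_j-\gamma_i\\
&\ge L\Big(r^2-\frac{2\sqrt d\,\delta r}\kappa-\frac{2\delta^2}\kappa\Big)\ \ge\ \frac{Lr^2}2>0.
\end{aligned} \tag{6}
$$

*Step 4: grid points on the hyperplanes.* Let $g_j$ be the greatest common divisor of the entries of $(a^j,b^j)$. The lattice of integer vectors parallel to $H_j$ has rank $d$ and determinant at most $CL^d/g_j$. It contains $d$ independent vectors whose lengths have product at most $CL^d/g_j$.

Each of these vectors is longer than $\rho L$, because the pair is good. Consequently $g_j\le C\rho^{-d}$, and each vector has length at most $C\rho^{1-d}L=O(L)$.

Thus a positive integer $G$ depending only on $p$ is divisible by every $g_j$. By Bézout's identity, $H_j$ contains a point of $G^{-1}\mathbb Z^p$. So $H_j$ is tiled by parallelotopes of diameter $O(L)$ with vertices in $G^{-1}\mathbb Z^p$.

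By (5), all points $(\xi^i,\ell_j(\xi^i))$ have norm $O(L)$. There is therefore a positive integer $\Gamma$, depending only on $p$, such that for all $i$ and $j$,

$$(\xi^i,\ell_j(\xi^i))\in\operatorname{conv}Z_j,\qquad\text{where }Z_j=H_j\cap G^{-1}\mathbb Z^p\cap[-\Gamma L,\Gamma L]^p. \tag{7}$$

*Step 5: private points.* By (6), we can choose $\zeta_i$ with

$$\ell_i(\xi^i)<\zeta_i<\min_{j\ne i}\ell_j(\xi^i).$$

Let $q^i=(\xi^i,\zeta_i)$. By (7), $q^i\in D(Z_j)$ for every $j\ne i$. Since $(a^i,b^i)$ is positive, $D(Z_i)$ lies on or below $H_i$, so $q^i\notin D(Z_i)$. The family $D(Z_1),\dots,D(Z_N)$ is thus irredundant.

The map $y\mapsto G(y+\Gamma L\mathbf 1)$ sends each $Z_j$ into $\{0,\dots,2G\Gamma L\}^p$. Take $L=\lfloor R/(2G\Gamma)\rfloor$ and apply (4). $\square$

### 5.2. Consequences for the OCSUB

*Proof of Propositions 1(i) and 2.* The upper bounds follow from (1) and Proposition 3.

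For the lower bounds, take the family of Proposition 5 with order $\lfloor R/3\rfloor-1$. Proposition 4 turns it into an instance of range at most $R$, with $m=2$ if $p=2$.

By (a), none of the $N$ private points belongs to $K$. By (b), each $D_u$ excludes at most one of them. Hence $f\ge\mu\ge N$. $\square$

## 6. Preserving only the integer points

Most of these multipliers are unnecessary for excluding integer outcomes. The upper bound below is the usual convex-position argument for quantitative Helly numbers (see Averkov et al., 2017). The lower bound uses the polygon of Jarník (1926).

For $r\ge1$, let $(\alpha_1,\gamma_1),\dots,(\alpha_N,\gamma_N)$ be the pairs of coprime integers in $\{1,\dots,r\}^2$, sorted by increasing $\gamma_i/\alpha_i$. Their number is $N=\Theta(r^2)$.

*Proof of Proposition 1(ii).* Let $U$ be a set of multipliers attaining $\mu_{\mathbb Z}$, and suppose $|U|\ge3$. By minimality, the family $(D_u)_{u\in U}$ has integer private points $q^u$.

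Replacing the negative coordinates of a point by $0$ does not change its membership in any grid polyhedron. Each $q^u$ belongs to some grid polyhedron of order $R$, so we may assume $q^u\in\{0,\dots,R\}^2$.

The convex set $D_u$ contains all these points except $q^u$. The points are therefore the vertices of a convex polygon. After scaling by $1/R$, Lemma 1 applies with $\eta=1/(2R^2)$ and gives $|U|=O(R^{2/3})$.

For the lower bound, define

$$q^0=\Big(0,\sum_i\gamma_i\Big),\qquad q^i=q^{i-1}+(\alpha_i,-\gamma_i)\quad(1\le i\le N).$$

These points lie in $\{0,\dots,r^3\}^2$ and form a decreasing, strictly concave chain. The sets $D^i=D(\{q^j:j\ne i\})$ thus form an irredundant family, with the integer private points $q^i$.

Proposition 4 gives an instance of $(2O2DKP)$ of range at most $3r^3+3$. No $q^i$ lies in $K$, and each $D_u$ excludes at most one of them. Hence $\mu_{\mathbb Z}\ge N+1$. Taking $r$ of order $R^{1/3}$ completes the proof. $\square$

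## 7. Number of CSUB computations

The quantities $\mu$ and $\mu_{\mathbb Z}$ assume that the right multipliers are known. An algorithm must also find them and establish that no other multiplier helps.

**Definition 4.** A *CSUB procedure* for $(2O2DKP)$ is a deterministic algorithm with the following access to the instance.

- It receives the profits and the capacities. It also receives a number $\epsilon>0$ smaller than the distance between any two distinct values among $0$, $1$ and the end-points of the stability intervals.
- It learns about the weights only through *calls*. A call at $u$ returns, for each extreme point of $D_u$, one solution in $X(u)$ with that image, together with the weights of its items.

The procedure is *exact* if it outputs $K$ on every instance.

Once $\epsilon$ is supplied, the two exact algorithms of Cerqueus et al. (2015) are of this type.

**Proposition 6.**

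*(i) For all sufficiently large $R$, there is an instance of range at most $R$ on which every exact CSUB procedure makes $\Omega(R^2)$ calls. Its OCSUB is a single point, and $K=D_0\cap D_1$. The bound remains valid if the procedure only has to determine $K\cap\mathbb Z^2$.*

*(ii) Suppose that, among the solutions in $X(u)$ with a given image, a call returns one whose stability interval has the largest right end-point. Then some exact CSUB procedure makes at most $(R+1)^2+1$ calls on every instance of range at most $R$.*

*Proof.* (i) Take the coprime pairs of Section 6, and add $(\alpha_0,\gamma_0)=(1,0)$ and $(\alpha_{N+1},\gamma_{N+1})=(0,1)$. Let $g^i=(-\alpha_i,\gamma_i)$ and $y^*=(2r,2r)$. Rescale the multiplier as $t=(2N+4)u$.

Apply Lemma 2 to the following distinct points of $\{0,\dots,4r\}^2$, for $i=0,\dots,N+1$.

| point | available for |
|---|---|
| $y^*+g^i$ | $t\ge2i$ |
| $y^*+2g^i$ | $t\ge2i+1$ |
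| $y^*-g^i$ | $t\le2i+2$ |

Call this instance $I_0$. For $t\in[2i,2i+2]$, both points $y^*\pm g^i$ are available, so $y^*\in D_u$ for every $u$. At $u=0$ all available points satisfy $y_2\le y_2^*$, and at $u=1$ they all satisfy $y_1\le y_1^*$. Therefore $K=D_0\cap D_1=y^*-\mathbb R^2_{\geqq}$.

For $1\le i\le N$, let $I_i$ be the instance in which $y^*+g^i$ becomes available only for $t\ge2i+1$. Use the same $M$ and the same $\epsilon$ for all these instances. Then $I_i$ differs from $I_0$ only in the weights of one item.

Consider $I_i$ at some $t\in(2i,2i+1)$. The available points are $y^*+g^j$ and $y^*+2g^j$ for $j<i$, and $y^*-g^j$ for $j\ge i$. By the ordering of the slopes, the function

$$\varphi(y)=\gamma_i(y_1-y_1^*)+\alpha_i(y_2-y_2^*)$$

is negative at all of them except $y^*-g^i$, where it vanishes. Since $\alpha_i,\gamma_i>0$, the only point of $D_u$ with $\varphi\ge0$ is $y^*-g^i$. Thus the integer point $y^*$ lies in the region $K$ of $I_0$, but not in that of $I_i$.

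Now consider a call with $t\notin[2i,2i+1)$. The same points are available in $I_0$ and $I_i$. The modified item is not returned:

- for $t<2i$, its point is unavailable;
- for $t\ge2i+1$, its point is the midpoint of $y^*$ and $y^*+2g^i$, which both lie in $D_u$.

By Lemma 2, each extreme point is the image of a unique solution. The call therefore has the same answer in both instances.

On $I_0$, a correct procedure must consequently make a call in each of the $N$ disjoint intervals $[2i,2i+1)$. As $N=\Theta(r^2)$ and the range is at most $12r+3$, the claim follows.

(ii) Start with $u=0$. After a call at $u$, let $v$ be the smallest right end-point of the stability intervals of the returned solutions. Then $D_{u'}\supset D_u$ for all $u'\in[u,v]$.

If $v=1$, stop. Otherwise make the next call at $v+\epsilon$. Since $X(u')$ is constant on $(v,v+\epsilon]$, no relevant multiplier is skipped. The intersection of the computed sets is therefore $K$.

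Charge each call except the last to a returned point $y$ whose solution has the stability interval $[0,v]$. A later call charged to $y$ would return a solution with image $y$ and stability interval $[0,v']$, where $v'>v$. That solution was feasible at the earlier call, which contradicts the rule for ties. So each point of $\{0,\dots,R\}^2$ is charged at most once. $\square$

**Remark 2.** The argument for (ii) works for any $p$, and shows that $\mu\le(R+1)^p+1$ whenever $m=2$. For $p\ge3$, the exponent in Proposition 2 exceeds $p$. The choice $m=2$ in Proposition 4 is therefore impossible in general beyond two objectives.

## 8. Conclusion and open questions

For $(2O2DKP)$, three worst-case orders have been determined in terms of the range $R$.

| quantity | order |
|---|---|
| multipliers needed to preserve the integer points | $R^{2/3}$ |
| multipliers needed for the exact OCSUB, and its extreme points | $R^{4/3}$ |
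| calls of an exact CSUB procedure (upper bound under the rule for ties in Proposition 6) | $R^2$ |

Convexification keeps each individual bound set small, but merging can square its size. Describing the OCSUB exactly can take far more multipliers than excluding the same integer outcomes. Even when the OCSUB is a single point, a procedure based on CSUB computations may need a quadratic number of them to establish it.

Two questions remain open. First, the bi-objective instances behind Proposition 1(i) use a number of items of order $R^{4/3}$, and their surrogate solutions contain at most two items. We do not know the sharp order when $R$ is replaced by the sum of the profits. Second, for $p\ge3$, the lower bound of Proposition 2 uses a number of constraints that grows with $R$. For fixed $m\ge2$ and $p\ge3$, the upper bound still applies, but the exact order of the number of facets is not determined here.
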